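\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\df}{\mathsf d}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\QS}{Q_\Sigma}

\title{Unbounded Superadditivity of Coherent Information\\
for Deterministic Quantum Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

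\begin{abstract}
We study unassisted quantum communication to two receivers over the coherent
extension of an injective deterministic classical broadcast channel. For these
channels the confidential classical capacity region has a single-letter
formula, and either receiver alone is served optimally by a zero-error code on
one channel use. We prove that, for every $k$ and $\Delta$, there is such a
channel whose quantum sum capacity exceeds by at least $\Delta$ the largest sum
of coherent informations per use on blocks of at most $k$ uses. The channel
depends on $k$ and $\Delta$ and has large alphabets. Thus the quantum analogue
of Marton's region is not tight for deterministic channels, and no fixed block
length makes it tight for the whole class. Our main technical result is a
simulation theorem. For any finite two-player game, define the cost of a
perfect strategy as twice its entanglement plus the entropy deficits of its two
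question distributions. We realize the least cost per copy as a constant minus
the optimized coherent-information sum of a deterministic channel, up to an
arbitrarily small error that is uniform in the block length. We then use
quantum fingerprints to construct games with arbitrarily large one-copy cost
and arbitrarily small cost per copy.
\end{abstract}

\section{Introduction}

A deterministic broadcast channel gives each of two receivers a function of the
input. There is no noise, and the only obstacle to communication is that some
output pairs cannot be produced. The classical capacity region was found by
Marton and Pinsker \cite{Marton,Pinsker}, and the region for mutually
confidential messages by Cai and Lam \cite{CaiLam}. Both formulas involve a
single channel use.

Belzig, Ghosal, Salek, and Smith \cite{BGSS} studied the coherent version
$\ket x\mapsto\ket{y(x)}\ket{z(x)}$ of an injective deterministic channel. They
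proved that its confidential classical capacity region is always given by the
classical single-letter formula. For quantum messages they solved the Blackwell
channel, where time sharing between two one-use codes is optimal. This raises
the question of whether the Marton--Pinsker theorem has a counterpart for
quantum messages. The natural candidate is the coherent-information region of
Dupuis, Hayden, and Li \cite{DHL}, which is the unassisted form of their
quantum Marton region. We show that this candidate fails, and that evaluating
it on any fixed number of uses can still miss the capacity by an arbitrary
amount.

Coherent information is known to be superadditive for general point-to-point
channels \cite{DSS}. An unbounded number of uses may be needed to detect
quantum capacity \cite{Cubitt}, and Xiao recently proved that this capacity is
uncomputable \cite{Xiao}. General isometric broadcast channels inherit these
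phenomena from their marginals. Deterministic channels do not, because their
marginals have optimal one-use codes (Remark~\ref{rem:marginal}). The recent
counterexample to the optimality of Marton's classical region \cite{HLL}
necessarily uses a noisy channel. Our optimization is also related to the
entanglement of purification \cite{THLD}, now known to be nonadditive
\cite{KG,BN}. Those results concern copies of a fixed state, whereas a sender
may choose any state with the permitted support.

That freedom is the main difficulty. A deterministic channel constrains only
which basis pairs occur. It cannot prescribe amplitudes or phases, and it
cannot add noise. Moreover, the entropy of every output symbol contributes to a
rate. If one channel use repeats data from another, the repetition lowers the
output entropy, and this loss works against any gain from correlating the uses.

We overcome this by constructing outputs that carry no entropy reward. One
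receiver obtains a table of long words and the other obtains a single word. The
position of the unique compatible table entry acts as a hidden output. The
sender can set this position almost without changing the rate. The converse
shows that no block state, however entangled, profits appreciably from the
tables in any other way. It rests on an asymptotically sharp inequality for a
weighted form of the Blackwell constraint, summed over coordinates as in
information-theoretic lower bounds for disjointness \cite{BJKS,JRS}. The result
is a simulation of arbitrary two-player games. Nonlocal games have been
embedded in multiple-access channels by other means \cite{LALS}. A realization
statement of the same form, with an additive shift and an error uniform in the
block length, appears for noisy point-to-point channels in
\cite[Proposition~4]{Xiao}.

Hidden outputs allow many channel uses to carry the same quantum fingerprint
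\cite{BCWW}. The copies lie in a symmetric subspace, so their joint entropy is
small. We design a game in which this saving is unavailable to a single copy. A
related saving, from matched pairs of weak signals, is used in \cite{Xiao}.

\section{Notation}

Alphabets are finite and Hilbert spaces are finite-dimensional. Logarithms are
natural, so rates are measured in nats. We write $[N]=\{1,\dots,N\}$,
$\eta(x)=x(1-\log x)$, and $I_c(R\rangle B)=H(B)-H(RB)$. The binary entropy
satisfies $h(x)=\eta(x)-O(x^2)$ and $h(x)\le\eta(x)$. The \emph{deficit} of a
random variable $Y$ on $\cY$ is
\[
 \df(Y)=\log|\cY|-H(Y).
\]
Joint and conditional deficits are defined in the same way. They are
nonnegative and obey the chain rule.

For a pure state $\psi$ on $L_1L_2$, put $E(\psi)=H(L_1)_\psi=H(L_2)_\psi$. We
say that player $j$ holds $L_j$. A \emph{register} of player $j$ is a
projective measurement on $L_j$, and we use the same symbol for its outcome. An
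expression such as $I(W;L_2|V)$ is evaluated after measuring the registers that
appear in it.

\section{Main result: Regularization for deterministic broadcast channels}

\subsection{Operational model}

Let $G\subseteq\cY\times\cZ$ be a nonempty bipartite graph. The associated
\emph{deterministic quantum broadcast channel} is the isometry
\[
 U_G:\ket{(y,z)}\longmapsto\ket y^{B_1}\ket z^{B_2},\qquad (y,z)\in G.
\]
These are the channels of \cite[Section~7.4]{BGSS}. The channel
$U_G^{\otimes n}$ corresponds to the graph $G^n\subseteq\cY^n\times\cZ^n$.

We consider entanglement transmission without preshared entanglement or
auxiliary communication. The sender encodes halves of two independent maximally
entangled states, each receiver decodes locally, and the joint error tends to
zero. Let $\QS(G)$ be the largest value of $Q_1+Q_2$ in the capacity region.
Define
\begin{equation}
 \QS^{(n)}(G)=\frac1n\sup_\rho
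 \bigl[I_c(R_1\rangle B_1^n)_\rho+I_c(R_2\rangle B_2^n)_\rho\bigr],
 \label{eq:kletter}
\end{equation}
where $\rho^{R_1R_2B_1^nB_2^n}$ ranges over all outputs of $U_G^{\otimes n}$
with reference systems $R_1,R_2$.

For any such state, every nonnegative pair with $nQ_j\le I_c(R_j\rangle B_j^n)$
for $j=1,2$ lies in the capacity region \cite[Section~VI-A]{DHL}. If one
coherent information is negative, the sum is at most the other, and
point-to-point coding applies \cite{Devetak}. Together with the usual converse
by data processing and continuity, this gives
\begin{equation}
 \QS(G)=\sup_n\QS^{(n)}(G)=\lim_{n\to\infty}\QS^{(n)}(G).
 \label{eq:regularized}
\end{equation}

\begin{definition}[Games and their cost]
A \emph{game} is a nonempty relation
$\Gamma\subseteq(\cY\times\cA)\times(\cZ\times\cA')$. A \emph{strategy}
consists of a pure state $\psi^{L_1L_2}$, a register $(Y,A)$ of player 1, and a
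register $(Z,A')$ of player 2, whose outcomes lie in $\Gamma$ with probability
one. We call $Y,Z$ the \emph{visible outputs} and $A,A'$ the \emph{hidden
outputs}. The \emph{cost} of the strategy is
\[
 \df(Y)+\df(Z)+2E(\psi),
\]
and $c(\Gamma)$ is the infimum over all strategies. The game $\Gamma^n$ imposes
$\Gamma$ in each of $n$ coordinates.
\end{definition}

One may read $Y,Z$ as questions and $A,A'$ as answers. A perfect entangled
strategy for independent uniform questions then gives cost $2E(\psi)$. Here the
players produce their own questions and pay for their nonuniformity. A graph is
a game with $|\cA|=|\cA'|=1$.

\subsection{Main result}

\begin{theorem}[No fixed block length suffices]
\label{thm:main}
For every integer $k\ge1$ and every $\Delta>0$, there is a finite bipartite
graph $G$ such that
\[
 \QS(G)\ge\max_{1\le j\le k}\QS^{(j)}(G)+\Delta.
\]
\end{theorem}

The theorem follows from the next two results.

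\begin{theorem}[Simulation of games]
\label{thm:simulation}
For every game $\Gamma$ and every $\varepsilon>0$, there are a finite bipartite
graph $G$ and a constant $b$ such that
\[
 \left|\QS^{(n)}(G)-\Bigl(b-\frac{c(\Gamma^n)}n\Bigr)\right|\le\varepsilon
 \qquad\text{for every }n\ge1.
\]
\end{theorem}

\begin{theorem}[Games with small cost per copy]
\label{thm:game}
For all $\Delta,\varepsilon>0$, there are a game $\Gamma$ and an integer $n$
such that $c(\Gamma)\ge\Delta$ and $c(\Gamma^n)\le\varepsilon n$.
\end{theorem}

\section{Proof of the main result}

Section~\ref{sec:reading} expresses coherent information in terms of cost and
collects three chain rules. Sections~\ref{sec:blackwell} and~\ref{sec:locks}
construct the device that stores a hidden output. We prove
Theorem~\ref{thm:simulation} in Section~\ref{sec:simulation} and
Theorem~\ref{thm:game} in Section~\ref{sec:fingerprint}, and combine them in
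Section~\ref{sec:completion}.

\subsection{Cost and sequential measurements}
\label{sec:reading}

\begin{lemma}[Coherent information as a cost]
\label{lem:cost}
For every graph $G\subseteq\cY\times\cZ$ and every $n$,
\[
 \QS^{(n)}(G)=\log(|\cY||\cZ|)-\frac{c(G^n)}n.
\]
\end{lemma}

\begin{proof}
It suffices to take $n=1$. As in \cite[Section~8.1]{BGSS}, convexity reduces
\eqref{eq:kletter} to pure states $\psi$. With $L_j=R_jB_j$, the objective is
$H(B_1)+H(B_2)-2E(\psi)$. Measuring $B_1,B_2$ in the computational bases
defines a strategy, with $H(B_1)\le H(Y)$ and $H(B_2)\le H(Z)$.

Conversely, given a strategy with projectors $P_y,P'_z$, take $R_j=L_j$ and the
state
\[
 \sum_{y,z}\ket y^{B_1}\ket z^{B_2}\otimes(P_y\otimes P'_z)\ket\psi.
\]
It is an output of $U_G$. Its marginals on $B_1$ and $B_2$ are diagonal, and
$H(R_jB_j)=E(\psi)$. The objective therefore equals $H(Y)+H(Z)-2E(\psi)$.
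\end{proof}

Fix a pure state $\psi$ and a commuting family of registers for each player.
Let $X_j$ be the joint outcome of the family of player $j$. A \emph{reading
process} is a finite sequence of steps. At step $t$, a prescribed player
measures some unread registers from its family and obtains $O_t$. The choice of
registers may depend on the history $\mathsf h_t=(O_1,\dots,O_{t-1})$. The
\emph{loss} and \emph{deficit} of a step of player $j$ are
\[
 i_t=I(O_t;L_{3-j}|\mathsf h_t),\qquad d_t=\df(O_t|\mathsf h_t).
\]

\begin{lemma}[Chain rules for a reading process]
\label{lem:reading}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The loss $i_t$ is the expected decrease of $E$ at step $t$. In
particular, $\sum_ti_t\le E(\psi)$.
\item For every $T$, we have
$\sum_{t\le T}d_t\le\df(X_1)+\df(X_2)+\sum_{t\le T}i_t$.
\item Suppose that player 1 begins by reading a possibly trivial register $Y$,
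and that the registers read by player 2 do not depend on the history. Let $V$
be their joint outcome and $J$ the total loss of the steps of player 2. Then
$I(V;L_1)_\psi\ge I(V;Y)+J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The state conditioned on a history is pure. A measurement by one player does
not change the average marginal of the other, so the expected decrease of $E$
is the Holevo information $i_t$. This proves (a).

For (b), add the deficits of the two players' unread registers, each
conditioned on the history. This sum starts at $\df(X_1)+\df(X_2)$ and stays
nonnegative. Step $t$ lowers the term of the measuring player by $d_t$. It
raises the other term by a conditional mutual information that is at most
$i_t$, by data processing.

For (c), follow the nonnegative quantity $I(V;L_1|\mathsf h_t)$. A step of
player 2 lowers it by $i_t$, by the chain rule. A step of player 1 lowers it by
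at least $I(V;O_t|\mathsf h_t)$, by data processing.
\end{proof}

For a register $W$ of player 1 and a register $V$ of player 2, put
\[
 \Lambda(W,V)=I(V;L_1)+I(W;L_2|V).
\]
By part (a), this is the expected decrease of $E$ when both are read, in any
order and in any number of steps. In particular, it cannot increase when $W$ or
$V$ is replaced by a function of itself.

\subsection{A weighted Blackwell constraint}
\label{sec:blackwell}

Let $K_N=[N]^2\setminus\{(1,1)\}$. This is the Blackwell graph $\{00,01,10\}$
with the symbol $0$ replaced by $N-1$ copies at each receiver. The uniform
superposition over $K_N$ has entanglement close to $\eta(N^{-2})$. The next
lemma shows that essentially this much entanglement is lost on reading $V$,
unless the strategy pays a penalty. It is important that the penalties have
small coefficients.

\begin{lemma}[Weighted Blackwell inequality]
\label{lem:blackwell}
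Fix $0<\theta\le1$ and put $\gamma=\theta/50$. For all sufficiently large $N$,
every strategy for $K_N$ with outputs $W,V$ satisfies
\begin{equation}
 (1-\theta)I(V;L_1)+\theta\Lambda(W,V)+N^{-\gamma}\df(W,V)
 \ge\eta(N^{-2})-N^{-2-\gamma}.
 \label{eq:blackwell}
\end{equation}
The threshold for $N$ does not depend on the dimensions of $L_1,L_2$.
\end{lemma}

\begin{proof}
Put $u=N^{-2}$ and $\zeta=N^{-1/10}$. Implied constants depend only on
$\theta$. We may assume that the left side of \eqref{eq:blackwell} is at most
$\eta(u)$. Let $\alpha=\Prb\{W=1\}$ and $\beta=\Prb\{V=1\}$. Relative entropy
dominates squared Hellinger distance, so
$(\sqrt\alpha-N^{-1/2})^2\le\df(W,V)\le N^\gamma\eta(u)$, and likewise for
$\beta$. Hence
\begin{equation}
 \alpha=\frac{1+O(\zeta^4)}N,\qquad\beta=\frac{1+O(\zeta^4)}N.
 \label{eq:alphabeta}
\end{equation}
Replace $W,V$ by the indicators of $W=1$ and $V=1$, and write $I=I(V;L_1)$ and
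$I'=I(W;L_2|V)$ for these bits. Then $I+\theta I'$ is at most the left side of
\eqref{eq:blackwell}, so $I$ and $I'$ are $O(u\log N)$. It remains to bound
$I+\theta I'$ from below.

\emph{A classical comparison.}
Let $P$ be the projector for $W=1$. Write
\[
 \psi=\sqrt{1-\alpha-\beta}\,\xi_0+\sqrt\alpha\,\xi_1+\sqrt\beta\,\xi_2,
\]
where the unit vectors $\xi_0,\xi_1,\xi_2$ have $(W,V)=(0,0),(1,0),(0,1)$,
respectively. After enlarging $L_1$, take Schmidt decompositions
\[
 \xi_1=\sum_j\sqrt{p_j}\,f_j\otimes\varphi_j,\qquad
 \xi_0=\sum_k\sqrt{q_k}\,e_k\otimes\varphi'_k.
\]
Here $\{\varphi_j\}$ and $\{\varphi'_k\}$ are orthonormal bases of $L_2$, the
$f_j$ are orthonormal in the range of $P$, and the $e_k$ are orthonormal in its
kernel. Put $c_{jk}=\braket{\varphi'_k|\varphi_j}$ and
$\alpha'=\alpha/(1-\beta)$. Consider the Nussbaum--Szko\l a distributions
\cite{NS} and their mixture,
\[
 \nu_1(j,k)=p_j|c_{jk}|^2,\qquad\nu_0(j,k)=q_k|c_{jk}|^2,\qquad
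 \bar\nu=\alpha'\nu_1+(1-\alpha')\nu_0.
\]
Apply the Golden--Thompson inequality
$\Tr e^{-s(X+X')}\le\Tr e^{-sX}e^{-sX'}$ to $X=\alpha'\xi_1^{L_2}$ and
$X'=(1-\alpha')\xi_0^{L_2}$, and use
\[
 x\log x=\int_0^\infty\bigl(e^{-sx}-1+x(1-e^{-s})\bigr)\frac{ds}{s^2}.
\]
With $m_{jk}=\alpha'p_j+(1-\alpha')q_k$, this gives
$H(X+X')\ge-\sum_{j,k}|c_{jk}|^2m_{jk}\log m_{jk}$. Subtracting the entropies
of the two components yields
\[
 I'\ge(1-\beta)\bigl[\alpha'D(\nu_1\|\bar\nu)+(1-\alpha')D(\nu_0\|\bar\nu)\bigr]
 \ge\alpha D(\nu_1\|\bar\nu).
\]
Pinsker's inequality now gives $\|\nu_1-\nu_0\|_1=O(\zeta^4)$. Let
$\mathcal B=\{(j,k):\zeta p_j>q_k\}$. Since
$\bar\nu(\mathcal B)\le2\zeta\nu_1(\mathcal B)$, data processing gives
$D(\nu_1\|\bar\nu)\ge\nu_1(\mathcal B)[\log(1/(2\zeta))-1]$. Thus, for large
$N$,
\begin{equation}
 \delta:=\alpha\nu_1(\mathcal B)\le\frac{20I'}{\log N}=O(u).
 \label{eq:noise}
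\end{equation}

\emph{A local operator taking $\xi_0$ close to $\xi_1$.}
On $L_1$, define
\[
 T=\sum_{(j,k)\notin\mathcal B,\ q_k>0}\sqrt{p_j/q_k}\;c_{jk}\ket{f_j}\!\bra{e_k}.
\]
Expanding in the orthonormal systems $f_j\otimes\varphi'_k$ and
$e_k\otimes\varphi_j$, respectively, we obtain
\begin{equation}
 \|T\xi_0-\xi_1\|^2=\nu_1(\mathcal B),\qquad
 \|T^\dagger\xi_1-\xi_0\|^2\le\zeta^{-1}\|\nu_1-\nu_0\|_1=O(\zeta^3).
 \label{eq:T}
\end{equation}
In the second expression, the coefficient of $|c_{jk}|^2$ is $q_k$ on
$\mathcal B$ and $(p_j-q_k)^2/q_k$ on the pairs occurring in $T$. Both are at
most $\zeta^{-1}|p_j-q_k|$.

The singular value decomposition of $T$ gives mutually orthogonal planes
$\operatorname{span}\{e,f\}$ with $Pe=0$, $Pf=f$, $Te=sf$, and $T^\dagger f=se$.
Call a plane \emph{good} if $s\ge1-\zeta$, and let $\Pi$ project onto the sum
of the good planes. By \eqref{eq:noise} and \eqref{eq:T},
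\[
 \|(T+T^\dagger-1)(\xi_0+\xi_1)\|^2=O(\zeta^3).
\]
The projector $\Pi$ commutes with $P$ and with $T+T^\dagger$, and the latter
has norm at most $1-\zeta$ on $\ker\Pi$. Therefore
$\|(1-\Pi)\xi_0\|^2=O(\zeta)$.

\emph{Reduction to a qubit.}
Put $r=\sqrt{\alpha/(1-\alpha-\beta)}$. In each good plane let $g$ be the unit
vector proportional to $e+rsf$. By \eqref{eq:alphabeta},
$\braket{e|g}\le\sqrt{1-a}$ for $a=(1-3\zeta)/N$. Define
$\ket{g_*}=\sqrt{1-a}\ket0+\sqrt a\ket1$. The bound on the overlap shows that
there is an isometry on the plane taking $e$ to $\ket0$ and $g$ to $\ket{g_*}$,
each tensored with a suitable ancilla state.

Apply the following channel to $L_1$. Measure which good plane is occupied, and
report failure on $\ker\Pi$. On success, apply the isometry and keep only the
qubit. The success probability is $1-O(\zeta)$. It is also $1-O(\zeta)$
conditioned on $V=1$, by Pinsker's inequality and
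$\beta D(\xi_2^{L_1}\|\psi^{L_1})\le I$. Hence
\[
 \beta':=\Prb\{V=1\mid\text{success}\}=\frac{1+O(\zeta)}N.
\]
Given success and $V=1$, the qubit is $\ket0$. Let $\sigma$ be its state given
success and $V=0$. The component of $\psi$ with $V=0$ is
\[
 \sqrt{1-\alpha-\beta}\,(1+rT)\xi_0+\sqrt\alpha\,(\xi_1-T\xi_0).
\]
In every good plane, the first term lies along $g$. The second term has squared
norm $\delta$. Thus $\sigma$ has weight at most $2\delta$ on the vector
orthogonal to $g_*$. Its smaller eigenvalue $\lambda$ is therefore at most
$2\delta$, and $\bra1\sigma\ket1=(\sqrt a+O(\sqrt\delta))^2=(1+O(\zeta))/N$.

\emph{The qubit entropy.}
The average state $\bar\sigma=(1-\beta')\sigma+\beta'\ket0\!\bra0$ satisfies
\[
 \det\bar\sigma=(1-\beta')^2\lambda(1-\lambda)+\beta'(1-\beta')\bra1\sigma\ket1
 =(\lambda+u)(1+O(\zeta)).
\]
Its smaller eigenvalue obeys the same estimate. Data processing gives
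\begin{equation}
 I\ge\Prb\{\text{success}\}\bigl[H(\bar\sigma)-(1-\beta')h(\lambda)\bigr]
 \ge\eta(\lambda+u)-\eta(\lambda)-O(\zeta u\log N).
 \label{eq:qubit}
\end{equation}
Gibbs' inequality, with the distribution $(N^{-\theta/40},1-N^{-\theta/40})$,
gives
\begin{align*}
 \eta(\lambda)+\eta(u)-\eta(\lambda+u)
 &=\lambda\log\frac{\lambda+u}\lambda+u\log\frac{\lambda+u}u\\
 &\le\frac{\theta\lambda}{40}\log N+2uN^{-\theta/40}
 \le\theta I'+2uN^{-\theta/40},
\end{align*}
where the last step uses $\lambda\le2\delta$ and \eqref{eq:noise}. Combining
this with \eqref{eq:qubit} proves $I+\theta I'\ge\eta(u)-N^{-2-\gamma}$ for
large $N$.
\end{proof}

\subsection{Locks}
\label{sec:locks}

Fix $\theta$, $\gamma=\theta/50$, and a finite set $\cA$. For an integer $N$,
put
\[
 m=\lceil N^{2+\gamma/2}\rceil,\qquad\cW=[N]^m,\qquad
 \mu=m\,\eta(N^{-2}),\qquad\kappa=N^{-\gamma},\qquad\tau=\tfrac12N^{\gamma/2}.
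\]
Then $\kappa\mu\to0$ and $\tau\to\infty$ as $N\to\infty$. For $w,v\in\cW$,
write $w\sim v$ if $(w,v)\in K_N^m$. Call $v$ \emph{heavy} if at least $m/(2N)$
of its entries equal $1$. For heavy $v$ and uniform $w$,
\begin{equation}
 \Prb\{w\sim v\}\le(1-1/N)^{m/(2N)}\le e^{-\tau}.
 \label{eq:sparse}
\end{equation}

A \emph{lock} consists of a table $\omega\in\cW^{\cA}$ at player 1 and a word
$v\in\cW$ at player 2. The pair $(\omega,v)$ \emph{selects} $a\in\cA$ if $v$ is
heavy and $a$ is the only index with $\omega(a)\sim v$.

\begin{lemma}[Price of a lock]
\label{lem:lock}
For all sufficiently large $N$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For each $a\in\cA$ there is a pure state $\phi_a$, supported on the pairs
that select $a$, with $\df(\omega)+\df(V)+2E(\phi_a)\le2\mu+\theta$. These
states differ only by permutations of the table entries.
\item There is a constant $C_N$ such that, for every pure state and all
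$\cW$-valued registers $W$ of player 1 and $V$ of player 2,
\[
 (1-\theta)I(V;L_1)+\theta\Lambda(W,V)+\kappa\,\df(W,V)
 \ge\mu-\theta-C_N\,\Prb\{W\not\sim V\}^{1/4}.
\]
The constant does not depend on the dimensions of $L_1,L_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be the uniform superposition over $K_N$. Its marginals have two
nonzero eigenvalues, with product $(N+1)^{-2}$. Each output equals $1$ with
probability $1/(N+1)$ and is otherwise uniform. Hence $\phi$ has cost
$2\eta(N^{-2})+O(N^{-3}\log N)$. Place $\phi^{\otimes m}$ on $(\omega(a),V)$
and uniform superpositions on the other table entries. The cost is $2\mu+o(1)$.
By the Chernoff bound and \eqref{eq:sparse}, the outcome fails to select $a$
with probability at most $e^{-\Omega(m/N)}+|\cA|e^{-\tau}$. Project onto the
pairs that select $a$ and normalize. The logarithms of the dimensions are
polynomially bounded in $N$, so Fannes' inequality shows that the cost changes
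by $o(1)$. This proves (a).

For (b), first suppose that $W\sim V$ almost surely. Read the coordinates in
the order $V_1,W_1,V_2,W_2,\dots$, and apply Lemma~\ref{lem:blackwell} to each
pair, conditioned on the earlier pairs. The conditional terms
$\Lambda(W_k,V_k)$ and $\df(W_k,V_k)$ sum to $\Lambda(W,V)$ and $\df(W,V)$. By
Lemma~\ref{lem:reading}(c), the conditional terms $I(V_k;L_1)$ sum to at most
$I(V;L_1)$. The total error is $mN^{-2-\gamma}\le\theta$.

If $p=\Prb\{W\not\sim V\}$ lies in $(0,1)$, projecting onto $W\sim V$ changes
the state by $\sqrt p$ in trace distance. The left side is, up to a constant, a
linear combination of entropies and conditional entropies of $W$ and $V$. The
Alicki--Fannes--Winter bound \cite{Winter}, which is independent of the
dimension of the conditioning system, bounds its change by $C_Np^{1/4}$. Taking
$C_N\ge\mu$ covers $p=1$.
\end{proof}

\subsection{Simulation of hidden outputs}
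\label{sec:simulation}

\begin{proposition}[Removing one hidden output]
\label{prop:remove}
For every game $\Gamma$ and every $\varepsilon>0$, there are a constant $\mu$
and a game $\widehat\Gamma$ such that
\[
 |c(\widehat\Gamma^n)-c(\Gamma^n)-2\mu n|\le\varepsilon n
 \qquad\text{for every }n\ge1.
\]
In $\widehat\Gamma$, the hidden alphabet of player 1 is a singleton and that of
player 2 is unchanged.
\end{proposition}

We store the hidden output in two locks. Once the first has been read, the
selected index is known, and Lemma~\ref{lem:lock}(b) applies to the second. The
first lock is harder, because its index is initially a joint function of both
players' registers. The second lock is made much larger, which forces player 1
to know that index in advance. The proof occupies the next five subsections.

\subsubsection{Construction and upper bound}

Put $K=\log(|\cY||\cZ|)$. A constant strategy shows that $c(\Gamma^n)\le nK$.
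Fix $0<\theta\le1/2$. In this proof, constants in $O(\theta)$ depend only on
$\Gamma$. Take two locks indexed by $\cA$, with parameters $N_1,N_2$ large
enough for Lemma~\ref{lem:lock}. Denote their constants by
$\cW_j,\mu_j,\kappa_j,\tau_j$, and put $\mu=\mu_1+\mu_2$. Choose first $N_1$
and then $N_2$ so that
\begin{equation}
 \kappa_1(\mu_1+1)\le\theta,\qquad\kappa_2(\mu+1)\le\theta.
 \label{eq:parameters}
\end{equation}
One further lower bound on $N_2$, independent of $n$, is imposed in
\eqref{eq:secondlarge}.

In $\widehat\Gamma$, the visible outputs are $(y,\omega_1,\omega_2)$ and
$(z,v_1,v_2)$, and player 2 retains the hidden output $a'$. These outputs are
allowed if $(\omega_1,v_1)$ and $(\omega_2,v_2)$ select the same $a$, and
$((y,a),(z,a'))\in\Gamma$.

Given a strategy for $\Gamma^n$, append the states $\phi_{a_0}$ of both locks
in every coordinate, for a fixed $a_0$. Let player 1 permute the table entries,
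coherently controlled by $A^n$, so that coordinate $i$ holds $\phi_{A_i}$. The
result is a strategy for $\widehat\Gamma^n$. The controlled permutation changes
neither the entanglement nor the marginal of player 2. The deficit of player 1
is at most $\df(Y^n)$ plus the deficit of the tables conditioned on
$(Y^n,A^n)$. Lemma~\ref{lem:lock}(a) therefore gives
\begin{equation}
 c(\widehat\Gamma^n)\le c(\Gamma^n)+n(2\mu+2\theta).
 \label{eq:upper}
\end{equation}

\subsubsection{The second lock}

For the lower bound, consider a strategy $\psi$ for $\widehat\Gamma^n$. Write
its cost as $d_0+2E$, where $E=E(\psi)$ and $d_0$ is the sum of the two
deficits. By \eqref{eq:upper}, we may assume that
\begin{equation}
 d_0+2E\le n(2\mu+K+2).
 \label{eq:budget}
\end{equation}
Let $(\omega_{j,i},V_{j,i})$ be lock $j$ in coordinate $i$, and let $A_i$ be
the selected index. Apply the following reading process to the visible
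registers.
\begin{enumerate}[label=\emph{Phase \arabic*.},leftmargin=*]
\item Read $Y^n$. Then perform rounds $i=1,\dots,n$. In round $i$, first read
$V_{1,i}$, and then read the table $\omega_{1,i}$, which determines $A_i$. In a
third step, read the entries $\omega_{2,i}(a)$ with $a\ne A_i$.
\item For $i=1,\dots,n$, read $V_{2,i}$ and then $\omega_{2,i}(A_i)$.
\end{enumerate}
Let $\Lambda_j$ and $D_j$ be the total loss and total deficit of phase $j$. Let
$J_j\le\Lambda_j$ be the loss of the steps of player 2 in that phase.
Lemma~\ref{lem:reading} gives
\begin{equation}
 \Lambda_1+\Lambda_2\le E,\qquad D_1\le d_0+\Lambda_1,\qquad D_2\le d_0+E.
 \label{eq:accounts}
\end{equation}

In phase 2, the history determines $A_i$, and $\omega_{2,i}(A_i)\sim V_{2,i}$
almost surely. Apply Lemma~\ref{lem:lock}(b) to each conditional state and sum
over $i$. By \eqref{eq:parameters}, \eqref{eq:budget}, and \eqref{eq:accounts},
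$\kappa_2D_2=O(\theta)n$. Hence
\begin{equation}
 (1-\theta)J_2+\theta\Lambda_2\ge n(\mu_2-O(\theta)).
 \label{eq:phasetwo}
\end{equation}
The same lower bound holds for $\Lambda_2$. Consequently,
\begin{equation}
 D_1+\Lambda_1\le d_0+2E-2\Lambda_2\le nB,\qquad B=2\mu_1+K',
 \label{eq:leftover}
\end{equation}
where $K'$ depends only on $\Gamma$. In particular, $B$ does not depend on
$N_2$.

\subsubsection{Local recovery of the selected index}

Fix a round $i$ of phase 1 and a history $\mathsf h$ preceding it. Let
$b_{\mathsf h}$ be the loss plus the deficit of the third step of this round,
conditioned on $\mathsf h$. By \eqref{eq:leftover}, the average of
$b_{\mathsf h}$ over $\mathsf h$ and a uniform round $i$ is at most $B$.

\begin{lemma}[Local recovery]
\label{lem:guess}
In the state conditioned on $\mathsf h$, player 1 can measure $\omega_{1,i}$
and then make a further local measurement whose outcome $\widehat A$ satisfies
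\[
 \Prb\{\widehat A\ne A_i\}
 \le|\cA|\sqrt{|\cW_1|(b_{\mathsf h}+1)/\tau_2}.
\]
\end{lemma}

\begin{proof}
Let $\psi_{w,v}$ be the unnormalized component of the conditional state with
$\omega_{1,i}=w$ and $V_{1,i}=v$. Put $p_{w,v}=\|\psi_{w,v}\|^2$ and
$p_w=\sum_vp_{w,v}$. For a nonzero component, let $a(w,v)$ be the selected
index, and let $b_{w,v}$ be the loss plus the deficit of the third step. Thus
$\sum_{w,v}p_{w,v}b_{w,v}=b_{\mathsf h}$.

Let $\tilde a\ne a(w,v)$, and let $\rho$ be the classical--quantum state of
$\omega_{2,i}(\tilde a)$ and $L_2$ in the normalized component. The third step
reads this entry, so
\[
 D(\rho\,\|\,\pi\otimes\rho^{L_2})\le b_{w,v},
\]
where $\pi$ is uniform on $\cW_2$. Let $F_{\tilde a}$ project onto the event
that $V_{2,i}$ is heavy and $\omega_{2,i}(\tilde a)\sim V_{2,i}$. For every
unitary $U$ on $L_2$, the test $U^\dagger F_{\tilde a}U$ accepts
$\pi\otimes\rho^{L_2}$ with probability at most $e^{-\tau_2}$, by
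\eqref{eq:sparse}. Data processing through this test gives
\begin{equation}
 \|F_{\tilde a}U\psi_{w,v}\|^2\le p_{w,v}(b_{w,v}+1)/\tau_2.
 \label{eq:test}
\end{equation}

Put $\psi_{w}^{a}=\sum_{v:\,a(w,v)=a}\psi_{w,v}$, and let $\rho_w^a$ be its
unnormalized marginal on $L_1$. The two locks select the same index, so
$F_{\tilde a}\psi_w^{\tilde a}=\psi_w^{\tilde a}$. For $a\ne\tilde a$,
Uhlmann's theorem and \eqref{eq:test} yield
\[
 \bigl\|\sqrt{\rho_w^a}\sqrt{\rho_w^{\tilde a}}\bigr\|_1
 =\max_U|\bra{\psi_w^{\tilde a}}F_{\tilde a}U\ket{\psi_w^a}|
 \le\sqrt{p_w}\sum_{v:\,a(w,v)=a}\sqrt{p_{w,v}(b_{w,v}+1)/\tau_2}.
\]
Given $w$, use the pretty good measurement for $\{\rho_w^a\}_a$. By the
Barnum--Knill bound \cite{BK}, the total error probability is at most
$\sum_w\sum_{a\ne\tilde a}\|\sqrt{\rho_w^a}\sqrt{\rho_w^{\tilde a}}\|_1$. The
Cauchy--Schwarz inequality over $(w,v)$ proves the claim.
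\end{proof}

\subsubsection{The first lock}

The measurement of Lemma~\ref{lem:guess} is used only to analyze round $i$. It
is not inserted into the reading process. Dilate it by an isometry on $L_1$, so
that $\widehat A$ and $\omega_{1,i}$ are commuting registers, and put
$W=\omega_{1,i}(\widehat A)$. Then
$\Prb\{W\not\sim V_{1,i}\}\le\Prb\{\widehat A\ne A_i\}$, and $I(V_{1,i};L_1)$
is unchanged. Since $\widehat A$ has $|\cA|$ values,
\begin{align*}
 \Lambda(W,V_{1,i})&\le\Lambda(\omega_{1,i},V_{1,i})+\log|\cA|,\\
 \df(W,V_{1,i})&\le\df(\omega_{1,i},V_{1,i})+\log|\cA|.
\end{align*}
The second inequality holds because $\widehat A$, $W$, and the other $|\cA|-1$
entries determine the table. Lemma~\ref{lem:lock}(b) now gives, conditioned on
$\mathsf h$,
\begin{multline*}
 (1-\theta)I(V_{1,i};L_1)+\theta\Lambda(\omega_{1,i},V_{1,i})
 +\kappa_1\df(\omega_{1,i},V_{1,i})\\
 \ge\mu_1-O(\theta)
 -C_{N_1}\bigl(|\cA|^2|\cW_1|(b_{\mathsf h}+1)/\tau_2\bigr)^{1/8}.
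\end{multline*}
We require $N_2$ to be so large that
\begin{equation}
 C_{N_1}\bigl(|\cA|^2|\cW_1|(B+1)/\tau_2\bigr)^{1/8}\le\theta.
 \label{eq:secondlarge}
\end{equation}
Average over $\mathsf h$, sum over $i$, and apply Jensen's inequality. Since
$\kappa_1D_1\le\kappa_1nB=O(\theta)n$, we obtain
\begin{equation}
 (1-\theta)J_1+\theta\Lambda_1\ge n(\mu_1-O(\theta)).
 \label{eq:phaseone}
\end{equation}

\subsubsection{Extraction of a strategy}

Add \eqref{eq:phasetwo} and \eqref{eq:phaseone}, and use
$\Lambda_1+\Lambda_2\le E\le n(\mu+K/2+1)$. After division by $1-\theta$, this
gives
\begin{equation}
 J_1+J_2\ge n(\mu-O(\theta)).
 \label{eq:J}
\end{equation}
Return to the original state $\psi$, and measure only
$V=(V_{1,i},V_{2,i})_{i\le n}$. For each fixed outcome, the indices $A_i$ are
functions of the tables. The conditional state is therefore a strategy for
$\Gamma^n$. Averaging its cost gives
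\begin{align*}
 c(\Gamma^n)
 &\le\df(Y^n|V)+\df(Z^n|V)+2\bigl[E-I(V;L_1)\bigr]\\
 &\le d_0+I(V;Y^n)+2E-2I(V;L_1)\\
 &\le d_0+2E-2(J_1+J_2).
\end{align*}
The second line uses $\df(Y^n|V)=\df(Y^n)+I(V;Y^n)$ and
$\df(Z^n|V)\le\df(Z^n,V)$. The third uses Lemma~\ref{lem:reading}(c). By
\eqref{eq:J},
\[
 c(\widehat\Gamma^n)\ge c(\Gamma^n)+n(2\mu-O(\theta)).
\]
Together with \eqref{eq:upper}, this proves Proposition~\ref{prop:remove} when
$\theta$ is sufficiently small. \qed

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Apply Proposition~\ref{prop:remove} with error $\varepsilon/2$. Apply it again
to the resulting game, with the players interchanged. Both hidden alphabets are
now singletons, so the final game is a graph $G$. Lemma~\ref{lem:cost}
completes the proof.
\end{proof}

\subsection{A fingerprint game}
\label{sec:fingerprint}

For a large integer $M$, put
\[
 \ell=\log M,\qquad p=\ell^{-1/2},\qquad n=\lfloor M/\ell^4\rfloor,
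\]
and take $\cY=[M^4]$, $\cA=\cY^n$, and $\cZ=[M]$. Player 2 has no hidden
output. For sets $F_a\subseteq[M]$, write $f_a\in\mathbb R^M$ for the vector
with entries $f_a(z)=\mathbf 1\{z\in F_a\}-p$.

\begin{lemma}[Well-spread sets]
\label{lem:sets}
For all sufficiently large $M$, there are sets $(F_a)_{a\in\cA}$ of size at
most $2pM$ with the following property. For every projector $\Pi$ on
$\mathbb C^M$ of rank at most $\sqrt M$, at most $M^2$ indices $a$ satisfy
$\|\Pi f_a\|^2>M/\ell^2$.
\end{lemma}

\begin{proof}
The sets are chosen at random. The estimates are given in
Appendix~\ref{app:sets}.
\end{proof}

The game $\Gamma_M$ allows $(y,a)$ and $z$ if $y$ is one of the entries of $a$
and $z\notin F_a$. Theorem~\ref{thm:game} follows from the next two
propositions.

\begin{proposition}[Many copies]
As $M\to\infty$, we have $c(\Gamma_M^n)/n\to0$.
\end{proposition}

\begin{proof}
Let $\ket{u_a}$ be the uniform superposition over $[M]\setminus F_a$, and use
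the state
\[
 \ket\psi=|\cA|^{-1/2}\sum_{a\in\cA}\ket a^{L_1}\otimes\ket{u_a}^{\otimes n}.
\]
Player 1 measures $a$ and outputs $Y_i=a_i$ and $A_i=a$ in coordinate $i$.
Player 2 measures in the computational basis. This is a strategy for
$\Gamma_M^n$, with $\df(Y^n)=0$ and $\df(Z^n)\le-n\log(1-2p)$.

The marginal of player 2 is supported on the symmetric subspace. Extend the
uniform superposition $\ket+$ to an orthonormal basis of $\mathbb C^M$. The
occupation numbers of the other $M-1$ basis vectors label an orthonormal basis
of the symmetric subspace. Their expected sum is at most $2pn$, since
$|\braket{+|u_a}|^2\ge1-2p$. Under this constraint, their entropy is maximized
by independent geometric variables with equal means. Hence
\[
 E(\psi)\le2pn\left[1+\log\left(1+\frac M{2pn}\right)\right].
\]
The cost per copy is therefore $O(\ell^{-1/2}\log\ell)$.
\end{proof}

\begin{proposition}[One copy]
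As $M\to\infty$, we have $c(\Gamma_M)\to\infty$.
\end{proposition}

\begin{proof}
Fix $\Delta$, and suppose that a strategy $\psi$ has cost at most $\Delta$. We
derive a contradiction for large $M$. Implied constants depend only on
$\Delta$. Let $P_a$ and $P'_z$ be the projectors for $A=a$ and $Z=z$, and put
$s=36(\Delta+1)$.

\emph{Truncation.}
Let $\Pi_Y$ project onto the values $y$ of probability at most $e^s/|\cY|$.
Define $\Pi_Z$ likewise. The positive part of $\log(|\cY|p_Y(Y))$ has
expectation at most $\df(Y)+1$. Thus each of these projectors fails with
probability at most $1/36$. In a Schmidt decomposition
$\psi=\sum_i\sqrt{\lambda_i}\,l_i\otimes r_i$, the terms with
$\lambda_i<e^{-s}$ also have total weight at most $1/36$. Therefore
\[
 \phi=\sum_{i:\,\lambda_i\ge e^{-s}}\sqrt{\lambda_i}\;\Pi_Yl_i\otimes\Pi_Zr_i
\]
satisfies $\|\phi\|\le1$ and $\|\psi-\phi\|\le1/2$. The sum has at most $e^s$
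terms. Each $a$ is compatible with at most $n\le M$ values of $y$, so every
term obeys
\begin{equation}
 \|P_a\Pi_Yl_i\|^2\le e^{2s}M^{-3},\qquad
 \|P'_z\Pi_Zr_i\|^2\le e^{2s}M^{-1}.
 \label{eq:flat}
\end{equation}

\emph{The forbidden outcomes.}
Let $F=\sum_a\sum_{z\in F_a}P_a\otimes P'_z$, so that $F\psi=0$, and put
$\chi=(F-p)\phi$. We claim that every projector $\Pi$ on $L_2$ of rank at most
$\sqrt M$ satisfies
\begin{equation}
 \|\Pi\chi\|=O(1/\ell)=O(p^2).
 \label{eq:spread}
\end{equation}
Consider one term $l\otimes r=\Pi_Yl_i\otimes\Pi_Zr_i$, and define
$S:\mathbb C^M\to L_2$ by $S\ket z=P'_zr$. Then
$(F-p)(l\otimes r)=\sum_aP_al\otimes Sf_a$. The map $\Pi S$ has rank at most
$\sqrt M$, and $\|S\|^2\le e^{2s}/M$ by \eqref{eq:flat}. Apply
Lemma~\ref{lem:sets} to the projector onto $(\ker\Pi S)^\perp$. For the
exceptional indices, use \eqref{eq:flat} and $\|f_a\|^2\le M$. This gives
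\[
 \sum_a\|P_al\|^2\|\Pi Sf_a\|^2
 \le\frac{e^{2s}}M\left(\frac M{\ell^2}+M^2\cdot e^{2s}M^{-3}\cdot M\right)
 =O(\ell^{-2}).
\]
The triangle inequality over the terms of $\phi$ proves \eqref{eq:spread}.

\emph{The Schmidt tail.}
Since $\phi$ has Schmidt rank at most $e^s\le\sqrt M$, \eqref{eq:spread} gives
$|\braket{\phi|\chi}|=O(p^2)$. The identity $(F-p)^2=(1-2p)(F-p)+p(1-p)$ then
gives $\|\chi\|^2\le p+O(p^2)$. On the other hand,
$|\braket{\psi|\chi}|=p|\braket{\psi|\phi}|\ge p/2$. Let $\Pi$ project onto the
Schmidt vectors in $L_2$ belonging to the $\lfloor\sqrt M\rfloor$ largest
$\lambda_i$, or onto all of them if there are fewer. Then
\[
 \frac p2\le O(p^2)+\sqrt{p+O(p^2)}\;\|(1-\Pi)\psi\|,
\]
so $\|(1-\Pi)\psi\|^2\ge p/5$ for large $M$. Every remaining $\lambda_i$ is at
most $M^{-1/2}$. Hence $E(\psi)\ge p\ell/10=\sqrt\ell/10$, which exceeds
$\Delta$ for large $M$.
\end{proof}

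\subsection{Completion of the proof}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:game}, choose $\Gamma$ and $n$ with
$c(\Gamma)\ge k(\Delta+3)$ and $c(\Gamma^n)\le n$. Ignoring all coordinates but
one does not increase the cost of a strategy. Thus $c(\Gamma^j)\ge c(\Gamma)$,
and $c(\Gamma^j)/j\ge\Delta+3$ for $j\le k$. Apply
Theorem~\ref{thm:simulation} with $\varepsilon=1$. The resulting graph
satisfies
\[
 \QS^{(j)}(G)\le b-\Delta-2\quad(j\le k),\qquad
 \QS(G)\ge\QS^{(n)}(G)\ge b-2.\qedhere
\]
\end{proof}

\section{Comparison with other communication tasks}

Theorem~\ref{thm:main} bounds the sum rate, so time sharing among all
coherent-information regions on at most $k$ uses does not close the gap. An
arbitrarily large violation also occurs with only two uses.

\begin{corollary}[Two-use violation]
For every $\Delta>0$, there is a finite bipartite graph $G'$ with
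$\QS^{(2)}(G')\ge\QS^{(1)}(G')+\Delta$.
\end{corollary}

\begin{proof}
Choose $G$ with $\QS(G)\ge\QS^{(1)}(G)+2\Delta$, and put $G_j=G^{2^j}$. By
\eqref{eq:regularized},
\[
 2\Delta\le\sum_{j\ge0}\bigl[\QS^{(2^{j+1})}(G)-\QS^{(2^j)}(G)\bigr]
 =\sum_{j\ge0}2^{-j}\bigl[\QS^{(2)}(G_j)-\QS^{(1)}(G_j)\bigr].
\]
At least one bracket on the right is at least $\Delta$.
\end{proof}

\begin{remark}[One receiver]
\label{rem:marginal}
For every graph $G$, the quantum capacity to receiver 1 alone is $\log d$,
where $d=\max_z|\{y:(y,z)\in G\}|$. Fixing an optimal $z$ gives a noiseless
$d$-dimensional channel. Conversely, dephasing and the Holevo bound give
\[
 H(B_1^n)-H(B_2^n)\le H(Y^n)-I(Y^n;Z^n)=H(Y^n|Z^n)\le n\log d
\]
for every input. The superadditivity in Theorem~\ref{thm:main} therefore arises
only from serving both receivers at once.
\end{remark}

\begin{remark}[Confidential messages]
For the same channels, the confidential classical capacity region is the convex
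hull of the rectangles $R_1\le H(Y|Z)$, $R_2\le H(Z|Y)$, over distributions on
$G$ \cite[Section~7.4]{BGSS}. The Blackwell example of \cite{BGSS} shows that
this region can be strictly larger than the quantum region.
Theorem~\ref{thm:main} shows a further difference. The entropic formula for
confidential messages needs one use on every deterministic channel, whereas the
coherent-information formula needs unboundedly many uses across the class.
\end{remark}

\section{Discussion}

By Lemma~\ref{lem:cost}, quantum coding for a deterministic broadcast channel
amounts to producing allowed outputs with high entropy from little
entanglement. The locks show that this problem already contains, up to a shift
and a small error, its extension with outputs whose entropy is not counted.
Such outputs can repeat data across channel uses, and the repetition can save
entanglement. This is why the Marton--Pinsker theorem has no counterpart in
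terms of coherent information on a fixed number of uses.

The result has definite limits. The channel depends on $k$ and $\Delta$. Its
alphabets are very large, and the gap is small relative to its capacity. We do
not exclude characterizations with auxiliary systems of unbounded size, such as
the stationary formula found for classical channels in \cite{SS}. We also do
not prove that the capacity is uncomputable. Theorem~\ref{thm:simulation} holds
uniformly in $n$, so that question can now be approached through the quantity
$\lim_nc(\Gamma^n)/n$ for arbitrary games. It would also be useful to find a
small graph with superadditive coherent information, and to identify the graphs
that share the one-use behavior of the Blackwell channel.

\appendix
\section{Proof of the lemma on well-spread sets}
\label{app:sets}

Include each $z$ in each $F_a$ independently with probability $p$. We have
$\log|\cA|=4n\ell\le4M/\ell^3$. Hoeffding's inequality gives
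$\Prb\{|F_a|>2pM\}\le e^{-2M/\ell}$. Hence all the sets have the required size
with probability tending to one.

Put $r=2\lfloor\sqrt M\rfloor$. Every complex subspace of dimension at most
$\sqrt M$ lies in the complexification of a real subspace of dimension $r$. It
therefore suffices to bound $\|O^{\mathsf T}f_a\|$ for real $M\times r$
matrices $O$ with orthonormal columns. Round the entries of $O$ to multiples of
$M^{-2}$, obtaining $O'$. Then $\|O-O'\|\le1/M$, so
\[
 \|O'\|\le2,\qquad\|O^{\mathsf T}f_a\|\le\|O'^{\mathsf T}f_a\|+1.
\]
There are at most $(2M^2+1)^{Mr}=\exp(O(M^{3/2}\ell))$ rounded matrices.

Fix one of them, and put $t=\sqrt M/\ell-1$. The unit sphere of $\mathbb R^r$
has a $1/2$-net of size at most $5^r$. If $\|O'^{\mathsf T}f_a\|>t$, some net
vector $x$ satisfies $\langle O'x,f_a\rangle>t/2$. Hoeffding's inequality
gives, for large $M$,
\[
 \Prb\{\|O'^{\mathsf T}f_a\|>t\}\le5^re^{-t^2/8}\le\frac1{e|\cA|}.
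\]
These events are independent for different $a$. The probability that at least
$M^2$ of them occur is thus at most
\[
 \binom{|\cA|}{M^2}(e|\cA|)^{-M^2}\le e^{-M^2}.
\]
A union bound over the rounded matrices proves Lemma~\ref{lem:sets}. \qed

\end{document}
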